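# Minimal covering at a prescribed radius and the density of multiple coverings by disks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A facility with a prescribed radius of influence is to be located among weighted points of the plane. We show that the covered population cannot be nearly independent of the site. Suppose the feasible region is a disk whose radius is $L$ times the radius of influence, and that it contains at most $\rho L^2$ points, where $\rho$ is large and $L\ge\rho^\eta$ for some fixed $\eta>0$. Then the mean deviation of the coverage from any level $W>0$ is at least $c_\eta W(\log\rho)/\rho$, whatever the positions and the positive weights. A minimal covering site is therefore better than an average site by a relative margin of this order. It follows that, for large $k$, every $k$-fold covering of the plane by congruent disks has density at least $k+c\log k$, and every $k$-fold packing has density at most $k-c\log k$. The bounds of G. Fejes Tóth (1976) differ from $k$ by only $O(1/k)$. Whether the logarithm can be replaced by a power is left open.

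*Keywords:* Undesirable facility location; Minimal covering; Aggregation error; Multiple covering; Multiple packing; Discrepancy

## 1. Introduction

Regulations for a noxious facility commonly fix a distance within which residents count as affected. The planner then faces the *minimal covering problem*: to place a disk of that radius so that it covers as few people as possible (Drezner and Wesolowsky, 1994). For a population concentrated at finitely many points, Plastria and Carrizosa (1999) showed how to obtain the optimal coverage at every radius.

Their method evaluates a given instance. It leaves open how much the choice of a site is *guaranteed* to achieve. Can a discrete population be laid out so evenly that, at the legal radius, the best site is hardly better than a random one? The same question arises when a continuous population is replaced by points, as their model requires, since a faithful replacement of a uniform population would be just such a layout. For a square zone of influence a suitable grid is a perfect layout. For a disk the question turns out to be a classical problem of discrete geometry.

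Draw a unit disk around each resident. The minimal coverage is at least $k$ exactly when these disks form a *$k$-fold covering*, and the maximal coverage is at most $k$ exactly when they form a *$k$-fold packing*. The average coverage is the *density* of the family. Let $\vartheta_k$ be the least density of a $k$-fold covering of the plane by congruent disks, and $\delta_k$ the greatest density of a $k$-fold packing. The best general bounds known to us are those of G. Fejes Tóth (1976):

$$\delta_k\le\frac\pi6\cot\frac{\pi}{6k},\qquad \vartheta_k\ge\frac\pi3\csc\frac{\pi}{3k}.$$

Both differ from $k$ by $O(1/k)$, so they allow the advantage of the best site to vanish as $k$ grows. When the centres form a lattice, Bolle (1979) obtained a gap of order $k^{1/4}$. See Brass et al. (2005) for a survey.

The theory of irregularities of distribution (see Alexander et al., 2017) is close to this question, but its standard methods meet two obstacles.

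First, they let the radius vary. This is so in Beck (1987) and in the one-sided results of Beck (1989), and Montgomery (1994) still needs two radii; see also Brandolini et al. (2023). The reason is that the Fourier transform of a disk has zeros, so a single radius does not detect certain density waves.

Second, they mostly estimate a mean square, which a few very bad sites can make large. Comparing the minimum with the average requires a bound on the mean absolute deviation. The difference is real: for half-planes the mean square discrepancy of $n$ points is at least a power of $n$, while the mean absolute discrepancy can be $O(\log^2 n)$ (Beck and Chen, 1993).

We overcome both obstacles, and obtain:

- a lower bound on the mean absolute deviation of the coverage at *one prescribed radius*, for arbitrary positions and weights, in a region that is large compared with that radius;
- a guaranteed gap between minimal and average coverage in such a region;
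- the bounds $\vartheta_k\ge k+c\log k$ and $\delta_k\le k-c\log k$ for large $k$, so that both gaps tend to infinity.

Section 2 states the main theorem and Section 3 derives its applications. Section 4 shows that nearly constant coverage forces the distances between points to be well spread. Section 5 turns this into mean square estimates at each small scale. Section 6 shows that these estimates survive truncation, and Section 7 adds up the scales. Section 8 lists extensions and open questions.

## 2. Problem statement and scope

Let $A\subset\mathbb R^2$ have finitely many points in every bounded set, and let each $a\in A$ carry a weight $w(a)>0$. The *coverage* of the open disk $B(x,r)$ is

$$\operatorname{cov}(x,r)=\sum_{a\in A\cap B(x,r)}w(a).$$

We write $|x|$ for the Euclidean norm of a vector and $|S|$ for the area of a set.

**Theorem 1.** *For every $\eta>0$ there are constants $c>0$ and $\rho_0$ with the following property. Let $r>0$, $\rho\ge\rho_0$ and $L\ge\rho^\eta$. Let $S$ be a disk of radius $Lr$ containing at most $\rho L^2$ points of $A$. Then for every $W>0$,*

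$$\frac1{|S|}\int_S|\operatorname{cov}(x,r)-W|\,dx\ \ge\ c\,W\,\frac{\log\rho}{\rho}.$$

Thus $\rho$ bounds the average number of points per disk of influence. Nothing is assumed about their separation, the ratios of their weights, or the points outside $S$.

The idea of the proof is as follows. Scale the weights so that $W=\rho$, take $r=1$, and suppose that the deviation $F=\operatorname{cov}-\rho$ has small mean absolute value. A step of length $h$ crosses unit circles, centred at points of $A$, of total weight about $H=\rho h$. It changes $F$ by at least about $H$ in mean square, unless the circles cancel in nearly tangent pairs. We exclude such cancellation, and show that changes much larger than $H$ cannot account for the mean square. Roughly speaking, $\min(|F|,H)^2/H$ then has mean at least a constant for about $\log\rho$ dyadic values of $H$. The sum of these quantities over $H$ is at most $4|F|$.

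## 3. Applications

### 3.1. Minimal covering problems

**Corollary 2.** *Fix $\eta>0$ and take $c,\rho_0$ from Theorem 1. Let $S$ be a disk of radius 1 containing at most $n$ points of $A$. Let $r\le n^{-\eta}$ satisfy $\rho:=nr^2\ge\rho_0$, and let $\overline{\operatorname{cov}}(r)$ be the mean of $\operatorname{cov}(\cdot,r)$ over $S$. Then*

$$\Big(1+c\frac{\log\rho}\rho\Big)\min_{x\in S}\operatorname{cov}(x,r)\ \le\ \overline{\operatorname{cov}}(r)\ \le\ \Big(1-c\frac{\log\rho}\rho\Big)\max_{x\in S}\operatorname{cov}(x,r).$$

**Proof.** Here $L=1/r\ge n^\eta\ge\rho^\eta$. Apply Theorem 1 with $W$ equal to the minimum or the maximum, so that $\operatorname{cov}-W$ has constant sign. The case $W=0$ is trivial. □

This bounds the trade-off curve of Plastria and Carrizosa at every radius in the stated range. It holds even for a population designed with that radius in mind.

### 3.2. Aggregation of affected regions

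A uniform population has the same coverage $W$ at every site. Suppose it is replaced by weighted points, at most $\rho$ per disk of influence on average. Under the assumptions of Theorem 1, the mean relative error in the coverage is then at least $c(\log\rho)/\rho$. In particular, a replacement that never understates the affected population must overstate it by this proportion on average.

### 3.3. Multiple coverings and packings

The lower and upper densities of a family of disks are the lower and upper limits, as $L\to\infty$, of the mean over $B(0,L)$ of the number of disks containing a point. Disks may be repeated.

**Corollary 3.** *There are absolute constants $c>0$ and $k_0$ such that, for $k\ge k_0$, every $k$-fold covering of the plane by congruent disks has lower density at least $k+c\log k$, and every $k$-fold packing has upper density at most $k-c\log k$.*

**Proof.** Take the radius to be 1. We may assume that the family is locally finite, since otherwise it is not a packing and its density is infinite. Let $A$ be the set of centres, weighted by multiplicity. Outside a null set, $\operatorname{cov}(x,1)$ is the number of disks containing $x$. As $\operatorname{cov}-k$ has constant sign, it suffices to show that $|\operatorname{cov}-k|$ has mean at least $c\log k$ on $B(0,L)$ whenever $L\ge2k$.

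We may assume that this mean is at most $k$. Then $\operatorname{cov}$ has integral at most $2\pi kL^2$ over $B(0,L)$, so $B(0,L/2)$ contains at most $8k(L/2)^2$ points. Apply Theorem 1 to $B(0,L/2)$, which has a quarter of the area, with $\rho=8k$, $W=k$ and $\eta=1/2$. □

## 4. Necessary conditions for nearly constant coverage

We begin the proof of Theorem 1 by normalising. Scale distances and weights so that $r=1$ and $W=\rho$. Decreasing $\eta$ weakens the hypothesis, so let $\eta\le1/200$.

The disk $S$ contains disjoint disks of radius $\rho^\eta$ which fill a fixed fraction of it. By Markov's inequality, one of them contains $O(\rho^{1+2\eta})$ points and has a mean deviation at most a constant times that of $S$. We replace $S$ by this disk and put its centre at the origin.

Let $\mu=\sum_a w(a)\delta_a$, let $\chi$ be the indicator of $B(0,1)$, and put

$$F=\mu*\chi-\rho,\qquad \Delta=L^{-2}\int_S|F|.$$

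We must prove $\Delta\ge c\log\rho$. We may therefore work, until the end of Section 7, under the following assumption.

**Assumption 4.** $S=B(0,L)$ with $L=\rho^\eta$ and $0<\eta\le1/200$. It contains $O(\rho L^2)$ points of $A$. Moreover $\Delta\le\log\rho$, and $\rho$ is sufficiently large in terms of $\eta$.

The notation $X\lesssim Y$ means $X\le CY$, where constants $c,C>0$ depend only on $\eta$. In a double integral over points $a,b$ we write $d=|a-b|$.

Every site in $B(x,\frac12)$ covers that disk. Hence

$$\mu(B(x,\tfrac12))\lesssim\rho+L^2\Delta\lesssim\rho\qquad(|x|\le L-1).\tag{1}$$

Let $\mu_0$ be the restriction of $\mu$ to $S_0=B(0,L-50)$. By (1), and by integrating the coverage over $B(0,L-51)$,

$$\tfrac12\rho L^2\le\mu_0(\mathbb R^2)\lesssim\rho L^2.\tag{2}$$

Let $\sigma_s$ be the uniform probability measure on the circle of radius $s$ about the origin. Fix a smooth radial probability density $\varphi$, supported in $B(0,3)$, with $\varphi\ge c$ on $B(0,2)$ and $\hat\varphi\ge0$. The convolution square of a bump function will do. Put $\varphi_t(x)=t^{-2}\varphi(x/t)$. For $\frac12\le s\le9$ and small $t$,

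$$t^{-1}\mathbf 1_{\{||x|-s|\le t\}}\lesssim\sigma_s*\varphi_t(x)\lesssim t^{-1}\mathbf 1_{\{||x|-s|\le3t\}}.\tag{3}$$

Write $z=|\xi|$ for the length of the Fourier variable. Then $\hat\sigma_s=J_0(sz)$, and the indicator of $B(0,s)$ has transform $2\pi sJ_1(sz)/z$. We use the expansions (Watson, 1944, Chapter VII), valid for $z\ge\frac12$,

$$\begin{aligned}
J_0(z)&=\sqrt{\tfrac2{\pi z}}\Big[\cos(z-\tfrac\pi4)+\tfrac1{8z}\sin(z-\tfrac\pi4)+O(z^{-2})\Big],\\
J_1(z)&=\sqrt{\tfrac2{\pi z}}\Big[\sin(z-\tfrac\pi4)+\tfrac3{8z}\cos(z-\tfrac\pi4)+O(z^{-2})\Big].
\end{aligned}\tag{4}$$

Because $J_1$ has zeros, $\mu$ cannot be recovered from $F$. The next identity, in which $\nabla^2$ is the Laplacian, recovers instead a *positive* combination of the masses on two circles, up to a mild error.

**Lemma 5.** *For $\frac52\le u\le\frac{13}2$ we have, as distributions,*

$$\chi*\nabla^2(\sigma_1*\sigma_u)=\alpha_+\sigma_{u+2}+\alpha_-\sigma_{u-2}+e_u,\qquad\alpha_\pm=\sqrt{(u\pm2)/u},$$

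*where $e_u$ is a function supported in $|x|\le u+2$, with $|e_u(x)|\lesssim1+\big|\log||x|-u|\big|$.*

**Proof.** The left side has Fourier transform $-2\pi zJ_0(z)J_1(z)J_0(uz)$. By (4),

$$-2\pi zJ_0(z)J_1(z)=2\cos2z-\frac1z-\frac{\sin2z}{2z}+O(z^{-2}).$$

Multiply by $J_0(uz)$, keep the term $-J_0(uz)/z$, and expand the others by (4) and the product formulas for sines and cosines. The terms of order $z^{-1/2}$ agree with those of $\sum_\pm\alpha_\pm J_0((u\pm2)z)$. All terms of order $z^{-3/2}$ are multiples of $\sin((u\pm2)z-\pi/4)$. So, for suitable bounded $\beta_\pm$, the transform equals

$$\sum_\pm\alpha_\pm J_0((u\pm2)z)-\frac{J_0(uz)}z+\sum_\pm\beta_\pm\frac{J_1((u\pm2)z)}z+O\big(\min(z^{-1},z^{-5/2})\big).$$

The remainder is integrable on $\mathbb R^2$, so its inverse transform is bounded. The terms with $J_1$ come from multiples of indicators of disks. Finally, $J_0(uz)/z$ is the transform of $\sigma_u*(2\pi|x|)^{-1}$, which obeys the stated logarithmic bound. The support of $e_u$ is read off from the identity. □

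**Lemma 6.**

(i) *For all $x\in\mathbb R^2$, $1\le s\le8$ and $\rho^{-0.39}\le t\le1$,*
$$\mu_0\{a:\ ||x-a|-s|\le t\}\lesssim\rho t.$$

(ii) *For $\rho^{-0.55}\le t\le1$,*
$$(\mu_0\times\mu_0)\{|d-2|\le t\}\lesssim\rho^2L^2\,t\log\rho.$$

**Proof.** Put $m(x,s,t)=\mu\{a:||x-a|-s|\le t\}$. On $u-1<|y|<u+1$ the measure $\sigma_1*\sigma_u$ has density

$$\pi^{-2}\big[(|y|^2-(u-1)^2)((u+1)^2-|y|^2)\big]^{-1/2},\tag{5}$$

and it vanishes elsewhere. For $u$ as in Lemma 5 and small $t$, it follows that

$$|\nabla^2(\sigma_1*\sigma_u*\varphi_t)(y)|\lesssim G_t(y):=\mathbf 1_{\{|y|\le9\}}\sum_\pm\big(t+||y|-(u\pm1)|\big)^{-5/2}.$$

Convolve Lemma 5 with $\mu*\varphi_t$. The Laplacian annihilates constants, so $\mu*\chi$ may be replaced by $F$. Both circle terms are nonnegative. Using (1) and (3), and decomposing the logarithm dyadically, we get for $|x|\le L-40$

$$\frac{m(x,u\pm2,t)}t\lesssim|F|*G_t(x)+\rho+\sum_{v}m(x,u,v),\tag{6}$$

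where $v$ runs over the powers of two in $[t,1]$.

(i) If $|x|>L-40$ the annulus misses $S_0$, so let $|x|\le L-40$. Take $t=t_1:=\rho^{-0.39}$. Then

$$|F|*G_t(x)\lesssim t_1^{-5/2}L^2\Delta\le\rho^{0.985}\log\rho\lesssim\rho.$$

Let $M$ be the larger of 1 and $\sup\{m(x,s,t_1)/(\rho t_1):\frac12\le s\le\frac{17}2\}$. Covering an annulus by thinner ones and using (1) gives $m(x,u,v)\lesssim\rho\min(1,Mv)$ for $t_1\le v\le 1$. Every $s\in[\frac12,\frac{17}2]$ has the form $u\pm2$, so (6) yields $M\lesssim1+\log M$. Hence $M\lesssim1$. The range $t_1\le t\le\frac12$ follows by covering, and $t>\frac12$ follows from (1).

(ii) For $t\ge t_1$ use (i) and (2). For $t<t_1$ take $u=4$ in (6) and integrate with respect to $\mu_0$. By (1) and (2), the last two terms contribute $O(\rho^2L^2\log\rho)$. By (i) with $s=3$ and $s=5$, we have $\mu_0*G_t\lesssim\rho t_1t^{-5/2}$ everywhere. This function is supported in $S$, so the first term contributes at most a constant times

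$$L^2\Delta\cdot\rho t_1t^{-5/2}\le L^2\rho^{1.985}\log\rho.\qquad\square$$

What matters in (ii) is that $0.55>1/2$: two tangent unit circles stay within $1/\rho$ of each other along a length of order $\rho^{-1/2}$.

Let $\tau$ be the power of two with $L^{-2/5}\le\tau<2L^{-2/5}$. We next bound the mass of close pairs. The argument uses positive definiteness of the distance distribution, in the spirit of Falconer (1985) and Konyagin (2001).

**Lemma 7.** *For $\tau\le t\le1$ we have $(\mu_0\times\mu_0)\{d\le t\}\lesssim\rho^2L^2t^{3/2}$.*

**Proof.** By (1) and (2) we may assume that $t$ is small. By (4),

$$\pi z^{1/2}J_1(z)^2+\sqrt{\pi/2}\,J_0(2z)=z^{-1/2}\Big(1+\frac{\cos2z-\sin2z}2\Big)+O(z^{-3/2}).$$

The bracket is at least $1-1/\sqrt2$. Hence, for a suitable $C$ and all $z\ge0$,

$$(1+z)^{-1/2}\lesssim\pi z^{1/2}J_1(z)^2+\sqrt{\pi/2}\,J_0(2z)+Ce^{-z^2}.\tag{7}$$

Integrate (7) against the nonnegative function $|\hat\mu_0(\xi)|^2\hat\varphi(t\xi)$. We claim that each term on the right contributes $O(\rho^2L^2)$. For the third term this follows from (1) and (2). The second gives a multiple of $\int\mu_0*\sigma_2*\varphi_t\,d\mu_0$, to which Lemma 6(i) applies.

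For the first term, write $\mu_0*\chi=\rho\mathbf 1_{S_0}+F_0$. The function $F_0$ is $O(\rho)$, equals $F$ on $B(0,L-51)$, and vanishes outside $B(0,L-49)$. So

$$\|F_0\|_2^2\lesssim\rho L^2\Delta+\rho^2L\lesssim\rho^2L.$$

Also $|\hat{\mathbf 1}_{S_0}|^2\lesssim Lz^{-3}$. Since $z^{1/2}J_1(z)^2$ is a multiple of $z^{5/2}\hat\chi^2$, the first term contributes $O(\rho^2Lt^{-5/2})$. This is $O(\rho^2L^2)$ because $t\ge\tau$, which proves the claim.

Finally, $\varphi_t*\varphi_t\gtrsim t^{-2}$ on $\{|x|\le t\}$, and $\hat\varphi(t\xi)\lesssim t^{-1/2}(1+z)^{-1/2}$. Therefore

$$(\mu_0\times\mu_0)\{d\le t\}\lesssim t^2\!\int|\hat\mu_0|^2\hat\varphi(t\xi)^2d\xi\lesssim t^{3/2}\!\int\frac{|\hat\mu_0|^2\hat\varphi(t\xi)}{(1+z)^{1/2}}d\xi\lesssim t^{3/2}\rho^2L^2.\qquad\square$$

Put

$$\tau_1=\tau^{1/4},\qquad\gamma=\eta/120,\qquad\mathcal E=\rho^{2-4\gamma}L^2.$$

Then $\tau_1^{1/2}\lesssim\rho^{-\eta/20}$. Dyadic summation in Lemmas 7 and 6(ii) gives

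$$\iint_{d\le\tau_1}\frac{d\mu_0\,d\mu_0}{\tau+d}\lesssim\rho^2L^2\tau_1^{1/2}\lesssim\mathcal E,\tag{8}$$

$$\iint_{|d-2|\le\tau_1}\frac{d\mu_0\,d\mu_0}{(\rho^{-1}+|d-2|)^{1/2}}\lesssim\rho^2L^2\big(\rho^{-0.05}+\tau_1^{1/2}\big)\log\rho\lesssim\mathcal E.\tag{9}$$

## 5. The basic mean square estimates

Let $\nu$ be the restriction of $\mu_0$ to any set of points. Define

$$Z(x,h)=\{y:||x-y|-1|\le h\},\qquad N_\nu(x,h)=\nu(Z(x,h)),\qquad I_\nu(h)=\iint_{d\le\tau}\frac{d\nu\,d\nu}{h+d}.$$

Thus $N_\nu(x,h)$ is the weight of the points whose unit circle passes within $h$ of $x$. The *energy* $I_\nu(h)$ includes the pairs with $a=b$. By (8), $I_\nu(\tau)\lesssim\mathcal E$.

We need two kernels, both vanishing for $|x|\ge2$:

$$\Gamma_1=-\nabla^2(\chi*\chi)=\frac{4-2|x|^2}{|x|\sqrt{4-|x|^2}},\qquad\Gamma_2=\sigma_1*\sigma_1=\frac1{\pi^2|x|\sqrt{4-|x|^2}}.$$

The first formula holds because $\chi*\chi$ has radial derivative $-\sqrt{4-|x|^2}$. The second is (5) with $u=1$.

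Say that a probability density $\psi$ has *scale* $s$ if it is supported in $B(0,6s)$ and $\psi\lesssim s^{-2}$. For small $s$ and $j=1,2$, the explicit formulas give

$$|\Gamma_j*\psi(x)|\lesssim\Big[\frac1{s+|x|}+\frac1{(s+||x|-2|)^{1/2}}\Big]\mathbf 1_{\{|x|\le2+6s\}},\tag{10}$$

$$\Gamma_j*\psi(x)\gtrsim\frac1{s+|x|}\qquad(|x|\le1).\tag{11}$$

We record two consequences. By (3) and (10), for small $s,s'$,

$$|Z(a,s)\cap Z(b,s')|\lesssim ss'\Big[\frac1{s+s'+d}+\frac1{(s+s'+|d-2|)^{1/2}}\Big].\tag{12}$$

By Lemma 6(i), $\mu_0*\sigma_1*\varphi_\tau\lesssim\rho$ everywhere, and hence also $\mu_0*\Gamma_2*\varphi_\tau\lesssim\rho$. With (11) and (1) this gives, for every $a$,

$$\int_{\tau<|a-b|\le3}\frac{d\mu_0(b)}{|a-b|}\lesssim\rho.\tag{13}$$

**Lemma 8.** *There is a constant $C_1$ such that the following hold for every such $\nu$ and $1/\rho\le h\le\tau$.*

(i) $\displaystyle h^2I_\nu(h)\lesssim h^2\mathcal E+\frac1{\pi h^2}\int_{|y|\le h}\int_{\mathbb R^2}|\nu*\chi(x+y)-\nu*\chi(x)|^2dx\,dy.$

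(ii) $\displaystyle\int_{\{N_\nu(x,h)\ge C_1\rho h\}}N_\nu(x,h)^2dx\lesssim h^2\big(I_\nu(h)+\mathcal E\big).$

**Proof.** Let $\psi$ have scale $s\in[1/\rho,\tau]$, and put $q_j(\psi)=\iint\Gamma_j*\psi(a-b)\,d\nu\,d\nu$. Divide the pairs into three classes.

- Pairs with $d\le\tau$ contribute an amount comparable to $I_\nu(s)$, by (10) and (11).
- Pairs with $\tau<d\le\tau_1$ or $|d-2|\le\tau_1$ contribute $O(\mathcal E)$, by (8)–(10).
- For any other pair, $|\nabla\Gamma_j|\lesssim\tau_1^{-2}$ within $6\tau$ of $a-b$. So $\Gamma_j*\psi(a-b)=\Gamma_j(a-b)+O(\tau^{1/2})$, and both kernels vanish if $d>3$. These pairs contribute $Y_j+O(\mathcal E)$, where $Y_j$ does not depend on $\psi$.

Consequently

$$cI_\nu(s)-C\mathcal E\le q_j(\psi)-Y_j\le CI_\nu(s)+C\mathcal E.\tag{14}$$

In particular $q_j(\psi)=Y_j+O(\mathcal E)$ when $s=\tau$.

(i) The mean of $|e^{iy\cdot\xi}-1|^2$ over $|y|\le h$ is at least a constant times $\min(1,h^2z^2)$, and

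$$\min(1,h^2z^2)\gtrsim h^2z^2|\hat\varphi(h\xi)-\hat\varphi(\tau\xi)|.$$

Since $z^2\hat\chi^2=\hat\Gamma_1$, Plancherel's theorem shows that the last term of (i) is at least $ch^2(q_1(\varphi_h)-q_1(\varphi_\tau))$. Now apply (14).

(ii) Let $g_s=\nu*\sigma_1*\varphi_s$. Then $g_h\gtrsim N_\nu(\cdot,h)/h$ and $g_\tau\lesssim\rho$. If $C_1$ is large enough, we have $g_h\ge2g_\tau$ on the domain of integration, and so $N_\nu(\cdot,h)\lesssim h(g_h-g_\tau)$ there. By (14),

$$\|g_h-g_\tau\|_2^2=q_2(\varphi_h*\varphi_h)-2q_2(\varphi_h*\varphi_\tau)+q_2(\varphi_\tau*\varphi_\tau)\lesssim I_\nu(h)+\mathcal E,$$

because the three multiples of $Y_2$ cancel. □

## 6. Concentrations of population

The mean square in Lemma 8(i) might come from rare, very large changes of coverage. These can occur where many circles meet, or along the circles of a heavy cluster of points. We separate the two cases by a Calderón–Zygmund stopping rule.

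Consider half-open dyadic squares $Q$ of side $s(Q)\le1$. Call $Q$ *heavy* if $\mu_0(Q)>K\rho\,s(Q)$. The constant $K\ge1$ is taken large enough that no square of side at least $\tau/2$ is heavy, which is possible by Lemma 6(i) and (1). One further lower bound on $K$ is imposed in the proof of Lemma 10.

From now on $h$ and $h'$ denote powers of two in $[1/\rho,\tau]$. Let $\mathcal Q_h$ be the family of maximal heavy squares of side at least $h$. Their parents are not heavy, so

$$K\rho\,s(Q)<\mu_0(Q)\le2K\rho\,s(Q)\qquad(Q\in\mathcal Q_h).\tag{15}$$

Let $\nu_h$ be $\mu_0$ with the points of these squares removed, and put

$$I(h)=I_{\nu_h}(h),\qquad P(h)=\sum_{Q\in\mathcal Q_h}s(Q).$$

Note that $\nu_h\le\nu_{h'}$ for $h\le h'$.

### 6.1. Sites close to many circles

The next lemma is a bound of Szemerédi–Trotter type. The device of thickening curves and applying a mean square estimate at the coarser scale is borrowed from the high–low method of Guth et al. (2019).

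**Lemma 9.** *There is a constant $D$ with the following property. If $R\ge1$ is a power of two, $10Rh\le\tau$ and $\nu=\nu_h$, then*

$$\int_{\{N_\nu(x,h)\ge16DR\rho h\}}N_\nu(x,h)^2dx\lesssim h^2\big(I(Rh)+\mathcal E\big),$$

*with an implied constant independent of $R$.*

**Proof.** Take $D=\max(10C_1,10K)$ and put $M=DR\rho h$. Call an ordered pair $(a,b)$ of atoms of $\nu$ *crowded at $x$* if $a,b\in Z(x,h)$, $d=|a-b|\le1$, and

$$\nu\{a'\in Z(x,h):|a'-a|\le d\}\ge M.\tag{16}$$

A closed disk of radius $Rh$ meets at most nine dyadic squares of side $Rh$, so its $\nu$-mass is at most $9K\rho Rh<M$. Thus every crowded pair has $d>Rh$.

Suppose $N=N_\nu(x,h)\ge16M$. The annulus $Z(x,h)$ splits into eight pieces of diameter at most 1, so its pairs with $d\le1$ have product mass at least $N^2/8$. For fixed $a$, the points $b\in Z(x,h)$ violating (16) have total mass less than $M$, as is seen by considering the farthest one. Hence the pairs crowded at $x$ have mass at least $N^2/8-NM\ge N^2/16$.

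Let $\Sigma$ be the sum of $w(a)w(b)/d$ over all pairs that are crowded at some site. By (12), the integral in the lemma is $O(h^2\Sigma)$.

To bound $\Sigma$, let $(a,b)$ be crowded at $x$, and set

$$V=\{y\in Z(a,Rh):|y-x|\le Rh/d\}.$$

Since $x\in Z(a,h)$ and $Rh\le Rh/d\le1$, we have $|V|\gtrsim R^2h^2/d$. For $y\in V$ and any $a'$ counted in (16), the identity

$$|y-a'|^2=|y-a|^2+|x-a'|^2-|x-a|^2-2(y-x)\cdot(a'-a)$$

shows that $\big||y-a'|^2-1\big|\le10Rh$. So $Z(y,10Rh)$ contains all these points $a'$, including $a$ and $b$. In particular $N_\nu(y,10Rh)\ge M\ge C_1\rho\cdot10Rh$.

Expand the square in Lemma 8(ii), applied at scale $10Rh$, as a sum over pairs. Each crowded pair contributes at least $w(a)w(b)|V|$, so

$$R^2h^2\Sigma\lesssim R^2h^2\big(I_\nu(10Rh)+\mathcal E\big).$$

Finally $I_\nu(10Rh)\le I(Rh)$, because $\nu_h\le\nu_{Rh}$. □

### 6.2. Heavy squares

A heavy square causes a large deviation along a whole circle, and we use this to bound $P(h)$. Let

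$$U_h=\{x\in S:|F(x)|\ge\rho h\}.$$

**Lemma 10.** *There is a constant $\Lambda_0$ such that for every $\Lambda\ge\Lambda_0$,*

$$P(h)\lesssim\Lambda|U_h|+\frac1{\Lambda\rho^2}\sum_{h'>h}I(h')+\frac{\mathcal E}{\rho^2},$$

*with an implied constant independent of $\Lambda$.*

**Proof.** Call an atom $a$ of $\mu_0$ *exceptional* if it is within distance 3 of the boundary of $S_0$, or if

$$\int_{|d-2|\le\tau_1}\frac{d\mu_0(b)}{(\rho^{-1}+|d-2|)^{1/2}}>\rho.$$

By (1) and (9), the exceptional atoms have total mass $O(\rho L+\mathcal E/\rho)=O(\mathcal E/\rho)$. By (15), the squares of $\mathcal Q_h$ containing only exceptional atoms contribute $O(\mathcal E/\rho^2)$ to $P(h)$. Discard them. Let $P'$ be the sum of the remaining sides, and choose a nonexceptional atom $a_Q$ in each remaining square. Lemma 6(i) and (1) give, for $a=a_Q$,

$$\int_{d\le3}\frac{d\mu(b)}{(\rho^{-1}+|d-2|)^{1/2}}\lesssim\rho,\tag{17}$$

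with a constant independent of $K$.

*The effect of one square.* Let $s=s(Q)$ and $a=a_Q$. For a unit vector $\theta$ and $2s\le v\le3s$, consider the sites $y_\pm=a+(1\pm v)\theta$. All of $Q$ is covered from $y_-$, and none of it from $y_+$.

A point $b$ covered from $y_+$ but not from $y_-$ is nearer to $y_+$, so $|b-a|>1$. It also lies in $Z(a+\theta,3s)$. Let $X(\theta)$ be the $\mu$-mass of the points with these two properties. By (3) and (10), a given $b$ is counted for a set of directions of measure $O\big(s(s+|d-2|)^{-1/2}\big)$. Since $s\ge1/\rho$, (17) shows that $X$ has mean $O(\rho s)$. Hence $X(\theta)\le C_2\rho s$ for at least half of all directions, where $C_2$ is independent of $K$.

We require $K\ge C_2+2$. For these directions and all $v\in[2s,3s]$,

$$F(y_-)-F(y_+)\ge\mu_0(Q)-X(\theta)\ge2\rho s\ge2\rho h,$$

so one of $y_\pm$ lies in $U_h$. Writing $Z_Q=Z(a_Q,3s(Q))$, we conclude that $|Z_Q\cap U_h|\gtrsim s(Q)$.

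*Overlaps.* Let $f=\sum_Q\mathbf 1_{Z_Q}$. Then

$$P'\lesssim\int_{U_h}f\le\Lambda|U_h|+\Lambda^{-1}\int f^2.\tag{18}$$

Estimate $\int f^2=\sum_{Q,Q'}|Z_Q\cap Z_{Q'}|$ by (12), keeping only intersecting annuli. Write $s,s'$ for the two sides. The bracket in (12) changes by a bounded factor when $a_Q$ or $a_{Q'}$ is replaced by another point of its square.

For the second term of the bracket, use $s'\le\mu_0(Q')/\rho$ and sum over $Q'$ by (17). The total is $O(P')$. For the first term, use also $s\le\mu_0(Q)/\rho$. Its total is at most a constant times

$$\rho^{-2}\sum_{Q,Q'}\iint_{Q\times Q',\ d\le3}\frac{d\mu_0\,d\mu_0}{s+s'+d}.$$

Here the pairs with $d>\tau$ contribute $O(P')$, by (13) and (15). For the other pairs put $h'=2\max(s,s')$, so that $h<h'\le\tau$. By maximality of $Q$ and $Q'$, their atoms belong to $\nu_{h'}$. Therefore

$$\int f^2\lesssim P'+\rho^{-2}\sum_{h'>h}I(h').$$

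Insert this in (18). For $\Lambda\ge\Lambda_0$ the term $P'/\Lambda$ is absorbed by the left side. □

## 7. Summation over the scales

Write $H=\rho h$ and define the truncated second moment

$$T(h)=\int_S\min(|F|,H)^2.$$

The values of $H$ form a geometric progression of ratio 2. Hence $\sum_h\min(v,H)^2/H\le4v$ for every $v\ge0$, and

$$\sum_h\frac{T(h)}H\le4L^2\Delta.\tag{19}$$

**Lemma 11.** *Let $R\ge1$ be a power of two and let $\Lambda\ge\max(1,\Lambda_0)$. Set $I=0$ at scales larger than $\tau$. Then for every $h$,*

$$I(h)\le CI(Rh)+\frac{CR^2}\Lambda\sum_{h'>h}I(h')+CR^2\Lambda\Big(\frac{T(h)}{h^2}+\mathcal E\Big),$$

*where $C$ is independent of $R$ and $\Lambda$.*

**Proof.** If $10Rh>\tau$, then $I(h)\le10R\,I_{\mu_0}(\tau)\lesssim R\mathcal E$, which suffices.

Otherwise apply Lemma 8(i) to $\nu=\nu_h$. Fix $|y|\le h$ and put $g(x)=\nu*\chi(x+y)-\nu*\chi(x)$. Then $|g(x)|\le N_\nu(x,h)$, and $g$ vanishes for $|x|>L-48$. We divide the remaining sites into three classes.

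1. Sites with $N_\nu(x,h)\ge16DRH$ contribute $O\big(h^2(I(Rh)+\mathcal E)\big)$ to $\int g^2$, by Lemma 9. At all other sites $|g|\lesssim RH$.

2. Of the other sites, take those with $|x|>L-52$ and those in $Z(a,h)$ for some removed atom $a$. They occupy an area $O(L+P(h))$, so they contribute $O\big(R^2H^2(L+P(h))\big)$.

3. At every site left, $g(x)=F(x+y)-F(x)$, so $|g(x)|\lesssim R\min(|F(x)|+|F(x+y)|,H)$. These sites contribute $O(R^2T(h))$.

Now $H^2L\le h^2\mathcal E$ and $H^2|U_h|\le T(h)$. By Lemma 10,

$$H^2P(h)\lesssim\Lambda T(h)+\frac{h^2}\Lambda\sum_{h'>h}I(h')+h^2\mathcal E.$$

Add the three contributions, average over $y$, and divide by $h^2$. □

**Proof of Theorem 1.** Give the scale $h$ the weight

$$\omega(h)=\min\big(H,\ \rho^{\gamma(1-\gamma)}H^\gamma\big).$$

Then $\omega(h)=H$ for $H\le\rho^\gamma$. At every scale we have $\omega(h)\le\rho^{2\gamma}$ and $\omega(h/2)\le2^{-\gamma}\omega(h)$.

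Let $\Omega=\sum_h\omega(h)I(h)$, which is finite. Multiply Lemma 11 by $\omega(h)$ and sum. The first two terms on the right give at most

$$CR^{-\gamma}\,\Omega+\frac{CR^2}{\Lambda(2^\gamma-1)}\,\Omega.$$

Choose $R$, and then $\Lambda$, depending only on $\eta$, so that this is at most $\Omega/2$. Since $\omega(h)/h^2\le\rho^2/H$, and there are $O(\log\rho)$ scales, (19) gives

$$\Omega\lesssim\rho^2\sum_h\frac{T(h)}H+\rho^{2\gamma}\mathcal E\log\rho\lesssim\rho^2L^2(\Delta+1).\tag{20}$$

For a lower bound on $\Omega$, consider a scale with $(\log\rho)^2\le H\le\rho^\gamma$. By Markov's inequality, (20) and $\Delta\le\log\rho$,

$$|U_h|\le\frac{L^2}{\log\rho},\qquad\sum_{h'>h}I(h')\le\frac{\Omega}{H}\lesssim\frac{\rho^2L^2}{\log\rho}.$$

Lemma 10 with $\Lambda=\Lambda_0$ then gives $P(h)\lesssim L^2/\log\rho$. By (15) and (2), the measure $\nu_h$ retains a mass of at least $\rho L^2/4$. It has $O(\rho L^2)$ atoms. Keeping only the pairs $a=b$ in $I(h)$, and using the Cauchy–Schwarz inequality, we find

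$$I(h)\ge\frac1h\sum_a\nu_h(\{a\})^2\gtrsim\frac{\rho L^2}h=\frac{\rho^2L^2}H.$$

So each of these scales contributes at least $c\rho^2L^2$ to $\Omega$, and there are at least $c\log\rho$ of them. Comparison with (20) yields $\log\rho\lesssim\Delta+1$. For large $\rho$ this gives $\Delta\ge c\log\rho$, which proves the theorem by the reduction in Section 4. □

## 8. Extensions and suggestions for further research

### 8.1. Winds

Plastria and Carrizosa (1999) model airborne pollution by a zone of influence $x+rq+rE$, where $E$ is a fixed ellipse centred at the origin and $q$ is a fixed vector. At a prescribed $r$, a translation and a linear map turn these zones into congruent disks. Theorem 1 therefore holds for them, with the same constants, when $S$ is a translate of $LrE$ and the points are counted in $S+rq$. Likewise Corollary 3 holds for translates of any ellipse.

### 8.2. Small feasible regions

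The condition $L\ge\rho^\eta$ serves to make the boundary layer of $S$ negligible. Our proof does not cover a feasible region whose diameter is a bounded multiple of the radius of influence. This restriction plays no part in Corollary 3.

### 8.3. The true size of the gap

A disk of radius $t$ contains $\pi t^2+O(t^{2/3})$ integer points, uniformly in its centre. Scaled square lattices thus give, together with Corollary 3,

$$c\log k\le\vartheta_k-k\le Ck^{1/3},\qquad c\log k\le k-\delta_k\le Ck^{1/3}$$

for large $k$. We do not claim that the logarithm is sharp, and Bolle's result for lattices suggests a power of $k$. Our argument gains a constant from each scale and never uses the sign of $F$, so a power would need a further idea. The corresponding questions for other strictly convex zones of influence, and for balls in higher dimensions, are not treated here.
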